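# Stein's Paradox under a Time-Varying Autoregressive Model: When Can the Raw Reproduction Number Be Improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three independent Poisson means can be estimated uniformly better together than separately. This work asks whether the same holds for the successive reproduction numbers of an epidemic, in the autoregressive Poisson model studied by Pascal and Vaiter. Under their estimation risk it does not: the ratio of new cases to infectiousness is admissible for every time horizon. Under their prediction risk, the ratio is admissible only up to two time steps, and an explicit improvement is given beyond. The paradox also returns under the estimation risk if the infection has a latent period, or if three regions are monitored. For two coupled regions, it returns exactly when the last day of observation has forgotten the first. All results are non-asymptotic and hold at every noise level.

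## 1 Introduction

**Context.** In the renewal model of [8], the number $Y_t$ of new cases is, given the past, Poisson with mean $X_t\Psi_t$. Here $X_t$ is the reproduction number and $\Psi_t$ is a weighted sum of earlier counts. The maximum likelihood estimate of $X_t$ is the ratio $Y_t/\Psi_t$. It is noisy, and practical methods smooth it [8, 9, 15].

Pascal and Vaiter [15] consider an *estimation* risk and a *prediction* risk for this model. They approximate both through an analogue of Stein's lemma, in order to tune a penalized estimator. In their experiments, which have 300 unknowns, the ratio is clearly outperformed. Stein's lemma has another classical use, which is to show that an estimator can be improved at *every* parameter value. Can the ratio be improved in this sense?

**Related works.** Stein's paradox [17] is well understood for independent Poisson counts. Under squared error, the usual estimator is inadmissible exactly from dimension three [16], and under normalized squared error from dimension two [7]. Improvements follow from Hwang's difference inequalities [13]. Stoltenberg and Hjort [18, Theorem 1] obtained them, from dimension three, for every fixed positive definite quadratic loss. The ratio would therefore be inadmissible for $T\ge3$, under both risks, if the $\Psi_t$ were deterministic. Extensions to graphical and stratified models [12, 11] put structure on the means, but the counts remain independent. No admissibility result seems to be available when the counts generate one another's exposures, as they do here.

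The paradox is known to be absent when sample spaces are finite [10]. It can also be removed by suitable parameter-dependent weights in the loss [4]. Neither mechanism applies to unbounded counts under plain squared error.

The proofs below draw on Blyth's method [1, 6], stepwise Bayes arguments [5], Poisson embedding [2], and the link between admissibility and recurrence due to Brown [3] and, for Poisson means, to Johnstone [14].

**Contributions and outline.** Section 2 sets up the model and a family of risks containing the two of [15]. Section 3 shows that autoregressive feedback removes the paradox in every dimension (Theorem 1), and that the prediction risk is the exact point of the family at which it returns (Theorem 2). It then gives a criterion based on the causal order of the counts (Theorem 3). Section 4 settles the cases of a latent period and of several coupled regions (Theorem 4). Proofs are given in the appendices.

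**Notations.** $\mathbb N$ and $\mathbb N^*$ are the nonnegative and positive integers, and $e_t$ is the $t$th unit vector. $\mathcal P(\ell)$ is the Poisson law of mean $\ell$. Set $H(k)=\sum_{j=1}^k1/j$ and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$. The letter $C$ denotes positive constants depending only on the model and the risk.

## 2 Time-varying autoregressive Poisson models

### 2.1 Observation model

**Definition 1.** Let $\Psi_t:\mathbb N^{t-1}\to\mathbb R_+$, $1\le t\le T$, be known memory functions, with $\Psi_1$ a positive constant. For an unknown $X\in\mathbb R_+^T$, the observations satisfy
$$Y_t\mid Y_1,\dots,Y_{t-1}\sim\mathcal P(X_t\Psi_t),\qquad \Psi_t=\Psi_t(Y_1,\dots,Y_{t-1}).\tag{1}$$
A trajectory $y\in\mathbb N^T$ is *feasible* if $y_t=0$ whenever $\Psi_t(y)=0$.

The following assumption is in force throughout.

**Assumption 1.** Each $\Psi_t$ grows at most polynomially and takes values in $\{0\}\cup[\mu,\infty)$, for some $\mu>0$.

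*Example 1.* The renewal memory used in [15] is
$$\Psi_t=\sum_{s=1}^{\min(\tau,t-1)}\psi_sY_{t-s}\quad(t\ge2),\qquad\psi_1,\dots,\psi_\tau>0.\tag{2}$$

### 2.2 Estimators and risks

The maximum likelihood estimator is $\widehat X_t=Y_t/\Psi_t$, with $\widehat X_t=0$ when $\Psi_t=0$. For $\beta\ge0$ and fixed weights $w_t>0$, the risk of an estimator $\delta$ is
$$\mathcal R_\beta(\delta,X)=\mathbb E\sum_{t=1}^Tw_t\Psi_t^{\beta}\,(\delta_t(Y)-X_t)^2,\qquad 0^0=1.\tag{3}$$
With unit weights, $\mathcal R_0$ is the estimation risk of [15] and $\mathcal R_2$ is its prediction risk.

An estimator is *nowhere worse* than $\widehat X$ if its risk is at most that of $\widehat X$ on all of $\mathbb R_+^T$. The estimator $\widehat X$ is *admissible* if no such estimator is strictly better somewhere.

*Remark.* The scaled noise $Y_t\sim\alpha_t\mathcal P(X_t\Psi_t/\alpha_t)$ of [15] reduces to (1) on dividing $Y_t$ and $\Psi_t$ by $\alpha_t$. This preserves $\widehat X$ and multiplies $w_t$ by $\alpha_t^\beta$. All scale parameters are thus covered.

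## 3 Admissibility of the maximum likelihood estimator

### 3.1 Absence of Stein's paradox

The next assumption says that each count feeds the following one and that extinction is final.

**Assumption 2.** There are $\kappa>0$ and $\rho\in(0,1]$ such that, on feasible trajectories and for all $t<T$,
$$\Psi_{t+1}\ge\kappa\,y_t^{\rho},\qquad\text{and}\qquad\Psi_t=0\ \Rightarrow\ \Psi_{t+1}=0.$$

It holds for Example 1 and for its positive powers.

**Theorem 1.** *Under Assumption 2, if $0\le\beta<2$, then $\widehat X$ is admissible for every $T$. Under the estimation risk, any estimator that differs from $\widehat X$ at a single feasible trajectory is strictly worse on a nonempty open set of parameters.*

*Proof.* See Appendix A.2. ∎

Informally, a large $X_s$ produces large counts, which make all later ratios precise, so that little remains to be gained by pooling. The difficulty is that a small $X_t$ can undo this effect, and a finite memory then forgets it. The priors used in the proof limit the resulting loss to a logarithmic factor.

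### 3.2 The prediction risk is critical

For $k\in\mathbb N^d$, consider a version of Hwang's shrinkage field [13],
$$D(k)=\sum_{s=1}^dH(k_s)H(k_s+1),\qquad G_t(k)=\begin{cases}H(k_t)/D(k)&\text{if }k\in(\mathbb N^*)^d,\\0&\text{otherwise.}\end{cases}\tag{4}$$
As checked in Appendix B.2, for $d\ge3$ and $k\in(\mathbb N^*)^d$,
$$\sum_tk_t\{G_t(k)-G_t(k-e_t)\}\ge\frac{d-2}{D(k)},\qquad\sum_tG_t(k)^2\le\frac1{D(k)}.\tag{5}$$

**Theorem 2.** *Let Assumption 2 hold.*

*(i) For $\beta=2$, $\widehat X$ is admissible if and only if $T\le2$. For $T\ge3$, let $w_*=\min_tw_t$. Given $Y$, let the $M_t$ be independent binomial variables with parameters $(Y_t,\mu/\Psi_t)$. Then*
$$\delta_t=\widehat X_t-\frac{w_*(T-2)}{w_t\Psi_t}\,\mathbb E[G_t(M)\mid Y],\tag{6}$$
*with $M_t=\delta_t=0$ when $\Psi_t=0$, lowers the risk by at least $w_*(T-2)^2\,\mathbb E[1/D(M);\,\min_tM_t\ge1]$.*

*(ii) For $\beta>2$, $\widehat X$ is admissible if and only if $T=1$.*

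*Proof.* See Appendices A.1, B.2 and B.4. ∎

*Remark.* The approximate risk estimate of [15] cannot decide these questions. Take Example 1 with $T\ge2\tau+3$. Up to terms free of $\delta$, that estimate is
$$\mathsf{APURE}^{\mathcal E}=\sum_t\{\delta_t(Y)^2-2\delta_t(Y-e_t)Y_t/\Psi_t\}.$$
Replacing $\widehat X_t$ by $\widehat X_t+\Psi_tf_t$ changes it by $\sum_t\{\Psi_t^2f_t^2+2Y_t(f_t(Y)-f_t(Y-e_t))\}$.

Let $J=\{1,\tau+2,2\tau+3\}$. Put $f_t=-\varepsilon G_t(Y_J)\mathbf 1\{Y_s=1\ \forall s\notin J\}$ for $t\in J$, and $f_t=0$ otherwise. The $\Psi_t$, $t\in J$, are constant on the support of $f$. By (5), for small $\varepsilon>0$ the change is never positive and is sometimes negative. Yet Theorem 1 shows that the true risk increases on an open set. This does not contradict [15], where unbiasedness is claimed only asymptotically.

### 3.3 A criterion on the causal order

Consider a general linear memory
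$$\Psi_t=\psi_{t0}+\sum_{1\le s<t}\psi_{ts}Y_s,\tag{7}$$
whose coefficients are nonnegative and, for each $t$, not all zero. Write $s\prec t$ if there is a chain $s=s_0<\dots<s_m=t$, with $m\ge1$ and all $\psi_{s_{j+1}s_j}>0$. Two distinct indices are *unrelated* if neither precedes the other. The memory is *full* if $s\prec t$ implies $\psi_{ts}>0$.

**Theorem 3.** *Let the memory be (7) and $0\le\beta<2$.*

*(i) If some index is unrelated to two others, then $\widehat X$ is inadmissible.*

*(ii) If there is no such index and the memory is full, then $\widehat X$ is admissible.*

*Proof.* See Appendices B.4 and A.3. ∎

The two other indices in (i) may be related to each other. Thus, adding one independent Poisson count to Example 1 with $T\ge2$ is enough to restore the paradox.

## 4 Application to epidemiology

### 4.1 Latent periods

**Corollary 1.** *Let $\Psi_t=\iota_t+\sum_{s=1}^{t-1}\psi_sY_{t-s}$, with known imported infectiousness $\iota_t>0$ and any $\psi_s\ge0$. For $T\ge3$, $\widehat X$ is admissible under the estimation risk if and only if $\psi_1>0$.*

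*Proof.* If $\psi_1>0$, Assumption 2 holds and Theorem 1 applies. If $\psi_1=0$, index 2 is unrelated to indices 1 and 3, and Theorem 3(i) applies. ∎

### 4.2 Several regions

Consider $r$ regions observed for $n$ days, so that $T=rn$, with indices ordered by day. On day 1, the infectiousness of each region is a positive constant. On day $d\ge2$, that of region $i$ is
$$\Psi_{d,i}=\sum_{s=1}^{\min(\tau,d-1)}\sum_{j=1}^r\psi_s^{ij}\,Y_{d-s,j},\qquad\text{with all }\psi_s^{ij}>0.$$

**Theorem 4.** *Under the estimation risk, $\widehat X$ is admissible if and only if either $r=1$, or $r=2$ and $n\le\tau+1$.*

*Proof.* The case $r=1$ is Theorem 1. Two indices are unrelated exactly when they share a day, and the memory is full when $n\le\tau+1$. Theorem 3 therefore settles $r\ge3$, as well as $r=2$ with $n\le\tau+1$. The remaining case is treated in Appendix B.5. ∎

In particular, fullness cannot be dropped from Theorem 3(ii), although the length of the memory plays no role for a single region.

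### 4.3 Discussion

Theorem 1 applies to sliding-window estimators [8] and to the penalized estimator of [15], whatever the tuning rule. It is compatible with their good performance on regular trajectories, because admissibility compares risks over all of $\mathbb R_+^T$, including very large and irregular values. It shows that this performance must rest on prior information about $X$. Conversely, the dominating estimators constructed here serve to settle admissibility, and their gains may be very small.

## 5 Conclusion and perspectives

For reproduction numbers under squared error, Stein's paradox is governed by the causal structure of the counts, and a large number of unknowns does not suffice to produce it. The question is now settled for renewal models with any serial interval and positive importation, and for any number of fully coupled regions.

A classification of all memories (7) that are not full remains open. So does the size of the best uniform improvement when one exists.

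## A Proofs of admissibility

### A.1 Blyth's inequality

Write $\theta_t=\log X_t$ and $\partial_t=\partial/\partial\theta_t$. The likelihood satisfies $\partial_tp_\theta(y)=(y_t-X_t\Psi_t)p_\theta(y)$.

By Assumption 1 and induction on $t$, all moments of $Y$ are locally bounded in $X$. Expectations of polynomially bounded functions are therefore continuous on $\mathbb R_+^T$, and can be differentiated termwise in $\theta$. In particular, the risk of $\widehat X$ is finite and continuous.

Let $W_t=\Psi_t^{\beta-2}$ if $\Psi_t>0$, and $W_t=0$ otherwise. Call $\delta$ *normalized* if $\delta_t=0$ whenever $\Psi_t=0$. For $\beta>0$, normalizing does not change the risk. For a normalized $\delta$ of finite risk, with $g_t=\Psi_t(\delta_t-\widehat X_t)$,
$$\mathcal R_\beta(\delta,X)-\mathcal R_\beta(\widehat X,X)=\sum_tw_t\,\mathbb E\big[W_t\{g_t^2+2g_t(Y_t-X_t\Psi_t)\}\big].\tag{8}$$

For a compactly supported Lipschitz function $\pi(\theta)\ge0$, let $|\pi|=\int\pi$ and
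$$p_\pi(y)=\int p_\theta(y)\pi,\qquad b_{t,\pi}(y)=\int(y_t-X_t\Psi_t)p_\theta(y)\pi=-\int p_\theta(y)\,\partial_t\pi.$$
Set $\Gamma_t(\pi)=\sum_yW_tb_{t,\pi}^2/p_\pi$, where sums run over feasible $y$. The functional $\Gamma_t$ is positively homogeneous and subadditive, since $(b,p)\mapsto b^2/p$ is.

Let $\delta$ be normalized and nowhere worse than $\widehat X$. Both risks are $\pi$-integrable. Integrating (8) and using $g^2p+2gb\ge g^2p/2-2b^2/p$ gives
$$\sum_tw_t\sum_yW_tg_t^2\,p_\pi\le4\sum_tw_t\Gamma_t(\pi).\tag{9}$$
Hence $\delta=\widehat X$ as soon as $\sum_t\Gamma_t(\pi)$ can be made arbitrarily small with $\pi\ge1$ on $[-1,0]^T$.

If $v(\theta)$ vanishes almost everywhere on $\{\pi=0\}$, the Cauchy–Schwarz inequality gives
$$\sum_yW_t\frac{(\int p_\theta(y)v)^2}{p_\pi(y)}\le\int\mathbb E_\theta[W_t]\,\frac{v^2}{\pi}.\tag{10}$$
The same holds with $W_t$ multiplied by the indicator of a set of trajectories.

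In dimension $d\le2$, there are compactly supported Lipschitz *cutoffs* $h:\mathbb R^d\to[0,1]$, equal to 1 on $[-1,0]^d$, with $\int|\nabla h|^2$ arbitrarily small. Indeed, clip $\log(R/|\theta|)/\log(R/2)$ to $[0,1]$ and let $R\to\infty$.

If $T=1$, or if $T=2$ and $\beta=2$, the $W_t$ are bounded. Then (10) gives $\Gamma_t(h^2)\le C\int|\nabla h|^2$, which proves the admissibility claims of Theorem 2.

### A.2 Proof of Theorem 1

It is shown by induction on $T$ that an estimator $\delta$ nowhere worse than $\widehat X$ equals $\widehat X$, after normalization if $\beta>0$. The open-set statement then follows, because every risk function is lower semicontinuous and that of $\widehat X$ is continuous.

**Step 1: extinction.** Let $\beta=0$ and $T\ge2$. When $X_T=0$, one has $Y_T=0$ and $\widehat X_T$ makes no error. The induction hypothesis shows that $\delta_t=\widehat X_t$ for $t<T$ on $\{y_T=0\}$. The risk inequality then forces $\delta_T=0$ on that set. By Assumption 2, every trajectory on which some $\Psi_t$ vanishes has $y_T=0$. Thus $\delta$ is normalized and (9) applies. For $T=1$, normalization is automatic.

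**Step 2: effect of the feedback.** Put $\gamma=\min(1,2-\beta)$, so that $W_t\le C\Psi_t^{-\gamma}$ on $\{\Psi_t>0\}$. On $\{\Psi_{s+1}>0\}$, Assumptions 1 and 2 give $\Psi_s>0$ and $\Psi_{s+1}\ge(1+Y_s)^\rho/C$.

If $Z\sim\mathcal P(\ell)$ and $0<a\le1$, Jensen's inequality gives $\mathbb E(1+Z)^{-a}\le(\mathbb E(1+Z)^{-1})^a\le\ell^{-a}$. Hence
$$\mathbb E[\Psi_{s+1}^{-a};\Psi_{s+1}>0]\le Ce^{-a\rho\theta_s}\,\mathbb E[\Psi_s^{-a\rho};\Psi_s>0].$$
Iterating,
$$\mathbb E_\theta W_t\le C\min\Big\{1,\exp\Big(-\sum_{s<t}\gamma\rho^{t-s}\theta_s\Big)\Big\}.$$
The left side depends only on $\theta_{<t}$. For $K\ge2$, the substitution $x_s=\gamma\rho^{t-s}(\theta_s+K+1)$ yields
$$\int_{[-K-1,\infty)^{t-1}}\mathbb E_\theta W_t\,d\theta_{<t}\le C\int_{\mathbb R_+^{t-1}}\min\{1,e^{T(K+1)-\sum_sx_s}\}\,dx\le CK^{t-1}.\tag{11}$$

**Step 3: a tree of priors.** Fix $K\ge2$ and let $\chi(u)=(1-|u+K|)_+$. Let $h_L$ equal 1 on $[-K,0]$, vanish outside $(-K-1,L)$, and interpolate linearly in between.

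Set $a_{T+1}=0$ and $a_t=(a_{t+1}+2)^2$. For $\lambda\ge K$, define functions of $(\theta_t,\dots,\theta_T)$ by $\Pi_{T+1}^\lambda=1$ and
$$\Pi_t^\lambda=L\,\chi(\theta_t)^2\,\Pi_{t+1}^{\lambda L}+h_L(\theta_t)^2\,\Pi_{t+1}^{\lambda},\qquad L=\lambda^{a_{t+1}+1}.\tag{12}$$
The first term is a heavy bump near $X_t=e^{-K}$, whose role is to hide the lower edge of the second.

By backward induction, $\Pi_t^\lambda$ is nondecreasing in $\lambda$ and is at least 1 on $[-1,0]^{T-t+1}$. Moreover $|\Pi_t^\lambda|\le\lambda^{a_t}$, because with $a=a_{t+1}$,
$$|\Pi_t^\lambda|\le L(\lambda L)^a+2L\lambda^a\le3\lambda^{a^2+3a+1}\le\lambda^{(a+2)^2}.$$

**Step 4: one node of the tree.** Let $\nu(\theta_{<t})$ be Lipschitz, with values in $[0,1]$ and compact support in $[-K-1,\infty)^{t-1}$. The claim is that
$$\Gamma_t(\nu\Pi_t^\lambda)\le C\big(K^{t-1}/\lambda+e^{-\gamma K/2}\,|\nu\Pi_t^\lambda|\big).\tag{13}$$

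Write $\nu\Pi_t^\lambda=\pi_0+\pi_1$ according to the two terms of (12). Split $\partial_t\pi_1=v_-+v_+$, with $v_-$ supported in $\{-K-1\le\theta_t\le-K\}$ and $v_+$ in $\{0\le\theta_t\le L\}$. Then
$$\tfrac13\Gamma_t(\pi_0+\pi_1)\le\Gamma_t(\pi_0)+\sum_yW_t\frac{(\int p_\theta v_-)^2}{p_{\pi_0}}+\sum_yW_t\frac{(\int p_\theta v_+)^2}{p_{\pi_1}}.$$
Since $h_L=\chi$ on $[-K-1,-K]$ and $\Pi_{t+1}^{\lambda L}\ge\Pi_{t+1}^\lambda$,
$$\frac{v_-^2}{\pi_0}\le\frac4L\,\nu\,\Pi_{t+1}^\lambda\mathbf 1_{[-K-1,-K]}(\theta_t),\qquad\frac{v_+^2}{\pi_1}\le\frac4{L^2}\,\nu\,\Pi_{t+1}^\lambda\mathbf 1_{[0,L]}(\theta_t).$$
By (10) and (11), each of the two sums is at most $CK^{t-1}|\Pi_{t+1}^\lambda|/L\le CK^{t-1}/\lambda$.

To bound $\Gamma_t(\pi_0)$, split the trajectories into two sets.

- On $\{\Psi_t\le e^{K/2}\}$, apply Cauchy–Schwarz to the first expression for $b_{t,\pi_0}$. The weight $W_t$ is bounded, and on the support of $\pi_0$ the conditional variance of $Y_t$ is $X_t\Psi_t\le e^{1-K/2}$. This set contributes at most $Ce^{-K/2}|\pi_0|$.
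- On $\{\Psi_t>e^{K/2}\}$, one has $W_t\le Ce^{-\gamma K/2}$. Apply (10) to the second expression for $b_{t,\pi_0}$, noting that $\int(\partial_t\pi_0)^2/\pi_0=12|\pi_0|$. This set contributes at most $Ce^{-\gamma K/2}|\pi_0|$.

This proves (13).

**Step 5: summing over the tree.** Expanding the first $t-1$ levels of (12) gives
$$\Pi_1^\lambda=\sum_{z\in\{0,1\}^{t-1}}A_z\,\nu_z\,\Pi_t^{\lambda A_z},$$
with $A_z\ge1$ and each $\nu_z$ as in Step 4. Indeed, choosing a bump multiplies the coefficient and the superscript by the same factor. Subadditivity and (13) give
$$\Gamma_t(\Pi_1^\lambda)\le C\big(K^{T-1}/\lambda+e^{-\gamma K/2}\lambda^{a_1}\big).$$
With $\lambda=K^T$, this tends to zero as $K\to\infty$. By (9), $\delta=\widehat X$. ∎

### A.3 Proof of Theorem 3(ii)

Partition the indices into unrelated pairs and singletons. An index outside a pair is related to both its members, so by transitivity it precedes both or follows both. The blocks are therefore totally ordered by $\prec$.

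Let $\delta$ be nowhere worse than $\widehat X$, and normalized if $\beta>0$. Equality $\delta(y)=\widehat X(y)$ is proved by induction on the size of the support $S=\{t:y_t\ge1\}$. The case $S=\emptyset$ follows by taking $X=0$.

For general $S$, set $X_t=0$ for $t\notin S$. Only trajectories supported within $S$ then occur. Those with smaller support contribute nothing to the risk difference, by induction. On the others, an index $t\notin S$ contributes $w_t\Psi_t^\beta\delta_t^2\ge0$. For $\pi$ on $\mathbb R^S$, the argument leading to (9) thus gives
$$\sum_{y:\,\operatorname{supp}y=S}p_\pi(y)\sum_{t=1}^Tw_t\Psi_t^\beta(\delta_t-\widehat X_t)^2\le4\sum_{t\in S}w_t\Gamma_t^S(\pi),$$
where $\Gamma_t^S$ sums only over trajectories of support $S$.

Let $S_1,\dots,S_m$ be the nonempty intersections of the blocks with $S$, in order. Take $\pi=\prod_ih_i(\theta_{S_i})^2$, with cutoffs $h_i$ from A.1. Fix $t\in S_i$ and let $P=\bigcup_{j<i}S_j$. The weight $W_t$ is a function of $Y_P$, whose law depends only on $\theta_P$.

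For $l\ge1$ and $\psi>0$, the $\mathcal P(\psi e^u)$-probability of $l$ integrates over $u\in\mathbb R$ to $1/l$. Fullness gives $\Psi_t\ge\max_{s\in P}y_s/C\ge\prod_{s\in P}y_s^{1/T}/C$ when $P\ne\emptyset$. Hence
$$\int\mathbb E_\theta[W_t;\,Y_s\ge1\ \forall s\in P]\,d\theta_P\le C\Big(\sum_{l\ge1}l^{-1-(2-\beta)/T}\Big)^{|P|}<\infty.$$
By (10),
$$\Gamma_t^S(\pi)\le C\int|\nabla h_i|^2\ \prod_{j>i}\int h_j^2.$$
Choosing $h_m,h_{m-1},\dots,h_1$ in this order makes all these terms arbitrarily small, which completes the induction. ∎

## B Proofs of inadmissibility

### B.1 Poisson embedding

Let $N_1,\dots,N_T$ be independent Poisson processes on $\mathbb R_+$ with rates $X_t>0$. Setting $Y_t=N_t([0,\Psi_t])$ recursively realizes (1). Given $Y$, the points of the $N_t$ in $[0,\Psi_t]$ are independent and uniform, whatever $X$.

Call a random variable *visible* if it is a function of $Y$ and of these points. Its conditional expectation given $Y$ is then a statistic.

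Let each $f_t$ be visible and vanish when $\Psi_t=0$, and suppose that $F_t=\mathbb E[f_t\mid Y]$ is polynomially bounded. By (8), the normalized estimator with $g_t=F_t/(w_tW_t)$ has risk difference
$$\Delta(X)=\sum_t\Big\{2\,\partial_t\mathbb Ef_t+\mathbb E\Big[\frac{F_t^2}{w_tW_t};\Psi_t>0\Big]\Big\}.\tag{14}$$
By continuity, it dominates $\widehat X$ if $\Delta<0$ on $(0,\infty)^T$.

### B.2 The explicit estimator

To check (5), write $h_t=H(k_t)$, $h_t^\pm=H(k_t\pm1)$, $D=D(k)$ and $D_t=D(k-e_t)$. Since $D-D_t=h_t(h_t^+-h_t^-)\le2h_t/k_t$,
$$k_t\{G_t(k)-G_t(k-e_t)\}\ge\frac1D\Big(1-\frac{2h_t^-h_t}{D_t}\Big)\ge\frac1D\Big(1-\frac{2h_th_t^+}{D}\Big).$$
The last step uses that $x/(x+a)$ increases with $x$ for $a>0$. Summing over $t$ gives the first inequality of (5). The second follows from $h_t\le h_t^+$.

Now take $M_t=N_t([0,\mu])$. These are independent $\mathcal P(\mu X_t)$ variables. If all are positive, then all $\Psi_t\ge\mu$, by Assumptions 1 and 2 and induction on $t$. So $f_t=-w_*(T-2)G_t(M)$ is visible, and the associated estimator is (6).

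The classical Poisson identity gives $\partial_t\mathbb EG_t(M)=\mathbb E[M_t\{G_t(M)-G_t(M-e_t)\}]$. For $\beta=2$, Jensen's inequality, (14) and (5) yield
$$\Delta(X)\le-w_*(T-2)^2\,\mathbb E[1/D(M);\,\min_tM_t\ge1]<0.$$
This completes the proof of Theorem 2(i). ∎

### B.3 From transient networks to dominating estimators

Fix a set $I$ of indices. Let $B$ be an event of positive probability that is determined by $Y$, and also by the processes $N_s$, $s\notin I$. To each $t\in I$, attach a coordinate $M_t$ of one of two types, together with the following quantities for $l\in\mathbb N^*$.

- **Count.** Let $M_t=N_t([0,\mu_t])$ for a constant $\mu_t>0$. Set $m_t(l)=1/l$, $z_t(l)=\mu_t$ and $Z_{t,l}=\mathbf 1\{M_t=l\}$.
- **Waiting time.** Let $\xi_t$ be the first point of $N_t$, $U_t=\log(\xi_t/\mu)$ and $M_t=\lceil U_t\rceil$. Set $m_t(l)=1$, $z_t(l)=\mu e^l$ and $Z_{t,l}=-(1-|U_t-l|)_+$.

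In both cases,
$$\partial_t\mathbb EZ_{t,l}=\frac{\mathbb P(M_t=l)}{m_t(l)}-\frac{\mathbb P(M_t=l+1)}{m_t(l+1)}.\tag{15}$$
For counts this is direct differentiation. For waiting times it holds because the law of $U_t+\theta_t$ is fixed.

Let $V\subset(\mathbb N^*)^I$ and $m(k)=\prod_tm_t(k_t)$. For $t\in I$, let $\omega_t(k)\ge0$ be polynomially bounded and independent of $k_t$. When $k$ and $k+e_t$ both lie in $V$, join them by an edge of conductance
$$c(k,k+e_t)=\omega_t(k)\,m(k)/m_t(k_t)^2.$$
The energy of $\varphi:V\to\mathbb R$ is $\mathcal Q(\varphi)=\sum_{\text{edges}}c(k,k')(\varphi(k')-\varphi(k))^2$.

**Lemma 1.** *The estimator $\widehat X$ is inadmissible if the following hold.*

*(a) For all $k\in V$ and $t\in I$, $\Psi_t\ge z_t(k_t)$ on $B\cap\{M=k\}$.*

*(b) For all $t\in I$, $\mathbb E[\omega_t(M)\mathbf 1_{B\cap\{M\in V\}}\mid Y]\le CW_t$.*

*(c) Some probability $\nu$ on $V$ satisfies $|\nu(\varphi)|^2\le C\mathcal Q(\varphi)$ for all finitely supported $\varphi$.*

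*Proof.* Multiply all $\omega_t$ by a common constant so that (b) holds with $w_tW_t$ on the right.

Pick $o$ with $\nu(o)>0$. Applying (c) to $|\varphi|$ shows that $o$ has positive capacity: the infimum of $\mathcal Q(\varphi)$ over finitely supported $\varphi$ with $\varphi(o)=1$ is positive. This is equivalent to transience of the random walk with conductances $c$ started at $o$ [19, Theorem 2.12].

On the connected component of $o$, let $\phi(k)$ be the probability of ever visiting $o$ from $k$. Put $\phi=1$ elsewhere. Then $\phi>0$ and
$$\sum_{k'}c(k,k')\{\phi(k')-\phi(k)\}\le0,\quad\text{with strict inequality at }k=o.$$
The function $\eta(k,k')=\dfrac{\phi(k')-\phi(k)}{\phi(k')+\phi(k)}$ is antisymmetric. With $x=\phi(k')/\phi(k)$, it satisfies
$$2\eta+\eta^2=\frac{4x^2}{(1+x)^2}-1\le x-1.$$

Set $f_t=0$ for $t\notin I$. For $t\in I$, set
$$f_t=\mathbf 1_B\sum_{k:\ k,\,k+e_t\in V}\frac{\omega_t(k)}{m_t(k_t)}\,\eta(k,k+e_t)\,Z_{t,k_t}\,\mathbf 1\{M_s=k_s\ \forall s\in I\setminus\{t\}\}.$$
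This vanishes outside $B\cap\{M\in V\}$. The variable $f_t\mathbf 1_{B\cap\{M=k\}}$ depends only on $B$ and on the restrictions of the $N_s$ to $[0,z_s(k_s)]$. Hence $f_t$ is visible by (a). Conditions (a) and (b) also give $|F_t|\le(1+Y_t)w_tW_t$.

Put $q(k)=\mathbb P(B,M=k)/m(k)$. The series below converge absolutely and locally uniformly in $\theta$, since $M$ has locally bounded moments of all orders. Independence, (15) and antisymmetry give
$$\sum_t\partial_t\mathbb Ef_t=\sum_{k\in V}q(k)\sum_{k'}c(k,k')\eta(k,k').$$

On $B\cap\{M=k\}$, the sum defining $f_t$ has at most one term for a count. For a waiting time it has at most two, whose factors $|Z_{t,l}|$ add up to at most 1. In both cases,
$$f_t^2\le\frac{\omega_t(k)}{m(k)}\sum_{k'=k\pm e_t}c(k,k')\eta(k,k')^2.$$
The conditional Cauchy–Schwarz inequality and (b) therefore give
$$\sum_t\mathbb E\Big[\frac{F_t^2}{w_tW_t};\Psi_t>0\Big]\le\sum_{k\in V}q(k)\sum_{k'}c(k,k')\eta(k,k')^2.$$
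Substituting in (14),
$$\Delta(X)\le\sum_{k\in V}q(k)\sum_{k'}c(k,k')\Big(\frac{\phi(k')}{\phi(k)}-1\Big)<0.\qquad∎$$

**Checking condition (c).** A *move* in direction $t$ replaces a law $\sigma\otimes\nu$ by $\sigma'\otimes\nu$. Here $\sigma$ and $\sigma'$ are laws of $k_t$ on a finite interval $\Lambda$, and $\nu$ is a finitely supported law of the other coordinates $v$, with $\Lambda\times\operatorname{supp}\nu\subset V$. Write $m(v)=\prod_{s\ne t}m_s(v_s)$ and $m_t(\Lambda)=\sum_{l\in\Lambda}m_t(l)$. Summing increments along $\Lambda$ and applying Cauchy–Schwarz gives
$$|(\sigma\otimes\nu)(\varphi)-(\sigma'\otimes\nu)(\varphi)|^2\le R\,\mathcal Q'(\varphi),\qquad R=m_t(\Lambda)\sum_v\frac{\nu(v)^2}{m(v)\,\omega_t(v)},\tag{16}$$
where $\mathcal Q'$ is the energy of the direction-$t$ edges in $\Lambda\times\operatorname{supp}\nu$. Call $R$ the *cost* of the move.

By telescoping, (c) holds if a sequence of moves takes the law to zero pointwise and has $\sum\sqrt R<\infty$.

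For a count coordinate and $u\ge1$, let $\sigma_u$ be the law proportional to $1/l$ on $\{e^u\le l<e^{2u}\}$. It satisfies
$$\sum_l\sigma_u(l)^2/m_t(l)\le C/u,\qquad m_t([1,e^{2u}])\le Cu.$$
The point mass at $v$ is denoted by $\varepsilon_v$.

### B.4 Proofs of Theorems 2(ii) and 3(i)

**Theorem 2(ii).** Let $T\ge2$. Take $I=\{1,2\}$, two counts with $\mu_t=\mu$, the sure event $B$, and $V=(\mathbb N^*)^2$. Let $\omega_1=1$ and $\omega_2=k_1^{\zeta}$, where $\zeta=\rho(\beta-2)>0$. Assumption 2 gives (a) and (b). The moves
$$\sigma_{2^j}\otimes\sigma_{4^j}\to\sigma_{2^{j+1}}\otimes\sigma_{4^j}\to\sigma_{2^{j+1}}\otimes\sigma_{4^{j+1}},\qquad j\ge0,$$
cost $O(2^{-j})$ and $O(2^je^{-\zeta2^j})$ respectively. Thus (c) holds. ∎

**Theorem 3(i).** Let $a$ be unrelated to at least two indices, and let $b<b'$ be the two smallest of these. No $s$ satisfies $b\prec s\prec b'$, since such an $s$ would also be unrelated to $a$.

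Let $A$ consist of the indices outside $I=\{b,a,b'\}$ that precede a member of $I$. By the previous observation, no member of $I$ precedes a member of $A$, so $A$ is closed under taking predecessors. The event $B=\{Y_s=1\ \forall s\in A\}$ therefore depends only on the $N_s$, $s\in A$. It has positive probability because the all-ones trajectory is feasible.

Use three counts, with $\mu_t=\Psi_t(1,\dots,1)$, and $V=(\mathbb N^*)^3$. On $B$, one has $\Psi_a=\mu_a$ and $\Psi_b=\mu_b$, so $M_b=Y_b$. If in addition $M_b\ge1$, then $\Psi_{b'}\ge\mu_{b'}$, with equality when $M_b=1$. Hence (a) and (b) hold with
$$\omega_a=\omega_b=1,\qquad\omega_{b'}=\mathbf 1\{k_b=1\}.$$
With the factors listed in the order $(b,a,b')$, perform for $j\ge0$ the moves
$$\begin{aligned}(\varepsilon_1,\sigma_{4^j},\sigma_{2^j})&\to(\sigma_{4^j},\sigma_{4^j},\sigma_{2^j})\to(\sigma_{4^j},\sigma_{4^{j+1}},\sigma_{2^j})\\&\to(\varepsilon_1,\sigma_{4^{j+1}},\sigma_{2^j})\to(\varepsilon_1,\sigma_{4^{j+1}},\sigma_{2^{j+1}}).\end{aligned}$$
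The last move takes place on $\{k_b=1\}$. By (16), each of the four costs $O(2^{-j})$, so (c) holds. ∎

### B.5 Two regions with finite memory

Let $r=2$, $n\ge\tau+2$ and $\beta=0$. Take $\mu$ no larger than any $\psi_s^{ij}$. Apply Lemma 1 with the sure event $B$, with $I$ the indices of the first $\tau+2$ days, and with the following coordinates.

- The indices $1,2$ of day 1 are counts with $\mu_t=\Psi_t$, so that $M_t=Y_t$.
- The $2\tau$ indices of days $2,\dots,\tau+1$ form a set $J$ of waiting times.
- The two indices of day $\tau+2$, called *final*, are counts with $\mu_t=\mu$.

Put $S=k_1+k_2$ and $V=\{k\in(\mathbb N^*)^I:\ k_t\le\log S\ \forall t\in J\}$. Write $v=(k_1,k_2,k_J)$, and call $v$ *quiet* if $k_t=\lfloor\log S\rfloor$ for all $t\in J$. Take
$$\omega_1=\omega_2=1,\qquad\omega_t=S^{-2}\quad(t\in J),\qquad\omega_t=\mathbf 1\{v\text{ is quiet}\}\quad(t\text{ final}).$$

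**Condition (a).** Every $t\in J$ remembers day 1, so $\Psi_t\ge\mu S\ge\mu e^{k_t}$. Hence $Y_t\ge1$ for $t\in J$, and both final indices have $\Psi_t\ge\mu$.

**Condition (b).** It is trivial for day 1. For the other indices, it suffices to consider trajectories with $S=Y_1+Y_2\ge1$ and $Y_t\ge1$ for all $t\in J$. Let $x=\max_{t\in J}Y_t/\Psi_t$. Given $Y$, the point $\xi_t$ is the minimum of $Y_t$ uniform points in $[0,\Psi_t]$. Therefore
$$\mathbb P(\xi_t>z\ \forall t\in J\mid Y)\le e^{-zx}.$$
The event $\{M\in V\}$ forces $\xi_t>\mu$ for all $t\in J$, and quietness forces $\xi_t>\mu S/e^2$. The left side of (b) is thus at most $S^{-2}e^{-\mu x}$ for $t\in J$, and at most $e^{-\mu Sx/e^2}$ for final $t$.

Let $\Sigma_t=1+\sum_{s\in J,\,s\le t}Y_s$. For $t\in J$, one has $Y_t\le x\Psi_t\le Cx(S+\Sigma_{t-1})$. This gives both
$$S+\Sigma_t\le(1+Cx)(S+\Sigma_{t-1})\qquad\text{and}\qquad\Sigma_t\le(1+CSx)\,\Sigma_{t-1}.$$
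The final indices do not remember day 1. Consequently,
$$\Psi_t\le CS(1+x)^{2\tau}\quad(t\in J),\qquad\Psi_t\le C(1+Sx)^{2\tau}\quad(t\text{ final}).$$
In each case the exponential bound above is at most $C\Psi_t^{-2}$, which is (b).

**Condition (c).** For $j\ge4$, let $\nu_j$ be the law proportional to $m(v)=1/(k_1k_2)$ on the quiet $v$ with $2\le k_1,k_2\le2^{j/4}$. Its normalizing constant is at least $j^2/C$. By (16), the two moves
$$\nu_j\otimes\sigma_{2^j}\otimes\sigma_{2^j}\to\nu_j\otimes\sigma_{2^{j+1}}\otimes\sigma_{2^j}\to\nu_j\otimes\sigma_{2^{j+1}}\otimes\sigma_{2^{j+1}}$$
each cost $O(j^{-2})$. The laws $\sigma_{2^j}$ have disjoint supports, so all these moves use disjoint sets of edges. By Cauchy–Schwarz, together they change the mean of $\varphi$ by at most
$$C\Big(\sum_jj^{-2}\Big)^{1/2}\mathcal Q(\varphi)^{1/2}.$$

It remains to pass from $\nu_j$ to $\nu_{j+1}$. Let $v$ lie in the support of either law, and start from $\varepsilon_v\otimes\sigma_{2^{j+1}}\otimes\sigma_{2^{j+1}}$. Lower each $k_t$, $t\in J$, to 1, and then lower $k_1$ and $k_2$ to 2. These $2\tau+2$ moves stay in $V$ and end at a law that does not depend on $v$. Each costs at most
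$$Cj\,k_1k_2S^2\,4^{-j}\le Cj\,2^{-j}.$$
Averaging over $v$ shows that replacing $\nu_j$ by $\nu_{j+1}$ changes the mean of $\varphi$ by at most $C(j2^{-j})^{1/2}\mathcal Q(\varphi)^{1/2}$, which is summable in $j$.

For finitely supported $\varphi$, the means vanish for large $j$. Telescoping gives (c) for $\nu_4\otimes\sigma_{16}\otimes\sigma_{16}$, and Lemma 1 completes the proof of Theorem 4. ∎
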